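# Convergence of spectrotemporal pursuit by contraction in the reweighted norm

Claude

*Autonomous unpublished manuscript*

Spectrotemporal pursuit computes a time–frequency representation by iteratively reweighted least squares (IRLS). Ba, Babadi, Purdon, and Brown showed that, for Gaussian observations and their log-concave group-sparse prior with fixed smoothing parameter $\epsilon>0$, the iterates converge to the unique maximum a posteriori (MAP) estimate. We give a short, self-contained proof of this theorem. Subtracting two normal equations shows that each iteration covers a fixed fraction of the distance to any stationary point, measured in the norm of the current least-squares problem. A telescoping sum then gives boundedness, convergence, and uniqueness together. The proof uses no subsequences, no passage to the limit in optimality conditions, and no appeal to strict concavity. Under the same assumptions, we also show that every iteration multiplies the objective gap by at most an explicit number $\rho<1$, determined by the MAP estimate and $\epsilon$ alone. No smaller function of $\rho$ is valid for all observation matrices.

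iteratively reweighted least squares | group sparsity | majorization | contraction | convergence rate

Many estimates in statistics, signal processing, and mechanics are computed by solving a succession of weighted least-squares problems. Examples include total variation reconstructions (1, 2), robust regression estimates (3), and solutions of quasilinear diffusion equations (4). Ba et al. (5) used this approach to estimate spectra that are sparse in frequency and smooth in time, a procedure they named spectrotemporal pursuit. Their main theorem asserts that, under the first of their two priors, the IRLS iterates are bounded and converge to the unique stationary point of the log-posterior.

Such results are usually proved in one of two ways. The first extracts convergent subsequences, shows that their limits are stationary, and identifies the limits by strict concavity (5–7). The second compares the error with the step length in a fixed norm, which requires uniform bounds on curvature (4, 8).

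We instead let the norm change with the weights. In that norm, one application of the Cauchy–Schwarz inequality compares the error with the step length, and no curvature bound is needed. The whole proof consists of the reformulation in Eqs. 5–8 and the argument in *Appendix: Convergence of the Iterates*. A second appendix, which the theorem does not need, gives the rate.

> **Significance**
>
> For a Gaussian likelihood and a smoothed group-sparse prior, convergence of IRLS follows from two elementary facts. Each step is at least a fixed fraction of the remaining error, and half its squared length is paid for by an improvement in the objective. The objective can improve by only a finite amount, so the squared errors have a finite sum.

## Toy Example

The mechanism is visible with one unknown. Let $s(w):=\sqrt{w^2+1}$ and minimize

$$J(w)=\tfrac12(b-aw)^2+s(w). \tag{1}$$

The IRLS update $w^+$ of $w$ solves $(a^2+1/s(w))\,w^+=ab$. A stationary point $w^*$ solves $(a^2+1/s(w^*))\,w^*=ab$. Subtraction gives

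$$w^+-w^*=\frac{w^*}{s(w^*)}\cdot\frac{s(w)-s(w^*)}{1+a^2s(w)}. \tag{2}$$

Because $s$ is 1-Lipschitz, the error is multiplied by at most $|w^*|/s(w^*)<1$, wherever we start. With several unknowns, the same subtraction gives a contraction in a norm that depends on $w$. These contractions cannot simply be composed, but they can be combined with the decrease of $J$, which is naturally measured in the same norm.

## Theory: IRLS in the Reweighted Norm

**The Estimation Problem and the Algorithm.** We write $|\cdot|$ for the Euclidean norm and a prime for the transpose. Let $\mathbf y\in\mathbb R^T$, let $\mathbf F$ be any real $T\times NK$ matrix, and fix $\sigma,\alpha,\epsilon>0$. The unknown $\mathbf x\in\mathbb R^{NK}$ has an entry $x_{n,k}$ for each window $n=1,\dots,N$ and frequency $k=1,\dots,K$, with the convention $x_{0,k}=0$. The MAP estimate maximizes

$$-\frac{|\mathbf y-\mathbf F\mathbf x|^2}{2\sigma^2}-\alpha\sum_{k=1}^K\Big(\sum_{n=1}^N(x_{n,k}-x_{n-1,k})^2+\epsilon^2\Big)^{1/2}. \tag{3}$$

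Given $\hat{\mathbf x}^{(\ell-1)}$, the next iterate $\hat{\mathbf x}^{(\ell)}$ maximizes

$$-\frac{|\mathbf y-\mathbf F\mathbf x|^2}{2\sigma^2}-\sum_{k,n}\frac{(x_{n,k}-x_{n-1,k})^2}{2Q^{(\ell)}_k},\qquad Q^{(\ell)}_k:=\frac1\alpha\Big(\sum_{n}\big(\hat x^{(\ell-1)}_{n,k}-\hat x^{(\ell-1)}_{n-1,k}\big)^2+\epsilon^2\Big)^{1/2}. \tag{4}$$

These are equations 9–11 of ref. 5 with the log-prior $f_1$. There, $\mathbf F$ is block-diagonal with Fourier blocks, a structure we do not need.

**Reformulation in Terms of Increments.** Collect the increments at frequency $k$ in $\mathbf w_k:=(x_{n,k}-x_{n-1,k})_{n=1}^N$, and stack these blocks into $\mathbf w$. Then $\mathbf x=\mathbf C\mathbf w$, where $\mathbf C$ is the invertible matrix of cumulative sums. Set $\mathbf A:=\mathbf F\mathbf C/(\sigma\sqrt\alpha)$ and $\mathbf b:=\mathbf y/(\sigma\sqrt\alpha)$. The objective in Eq. 3 equals $-\alpha J(\mathbf w)$, where

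$$J(\mathbf w):=\tfrac12|\mathbf b-\mathbf A\mathbf w|^2+\sum_k s_k(\mathbf w),\qquad s_k(\mathbf w):=|(\mathbf w_k,\epsilon)|=\sqrt{|\mathbf w_k|^2+\epsilon^2}. \tag{5}$$

Eq. 4 says that the update $\mathbf w^+$ of $\mathbf w$ minimizes the quadratic

$$G_{\mathbf w}(\mathbf z):=\tfrac12|\mathbf b-\mathbf A\mathbf z|^2+\sum_k\frac{s_k(\mathbf z)^2+s_k(\mathbf w)^2}{2s_k(\mathbf w)}. \tag{6}$$

We have $G_{\mathbf w}(\mathbf w)=J(\mathbf w)$, and $G_{\mathbf w}\ge J$ because $u^2+v^2\ge2uv$. The Hessian of $G_{\mathbf w}$ is positive definite and defines the *reweighted norm*:

$$\mathbf H(\mathbf w):=\mathbf A'\mathbf A+\operatorname{diag}_k\Big(\frac{\mathbf I_N}{s_k(\mathbf w)}\Big),\qquad \|\mathbf h\|_{\mathbf w}^2:=\mathbf h'\mathbf H(\mathbf w)\mathbf h\ \ge\ \sum_k\frac{|\mathbf h_k|^2}{s_k(\mathbf w)}. \tag{7}$$

Setting the gradients of $G_{\mathbf w}$ and $J$ to zero, we find that the update $\mathbf w^+$ and any stationary point $\mathbf w^*$ of $J$ satisfy

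$$\mathbf H(\mathbf w)\,\mathbf w^+=\mathbf A'\mathbf b=\mathbf H(\mathbf w^*)\,\mathbf w^*. \tag{8}$$

**Analysis of Convergence.** The counterpart of the factor in Eq. 2 is

$$\rho:=\max_k\frac{|\mathbf w_k^*|}{s_k(\mathbf w^*)}, \tag{9}$$

which is less than 1 because $\epsilon>0$. In *Appendix: Convergence of the Iterates*, we show that $\|\mathbf w^+-\mathbf w^*\|_{\mathbf w}\le\rho\|\mathbf w-\mathbf w^*\|_{\mathbf w}$ and deduce the theorem of ref. 5. In *Appendix: The Global Rate*, we show that, for every $\mathbf w$,

$$J(\mathbf w^+)-J(\mathbf w^*)\le\rho\,\big(J(\mathbf w)-J(\mathbf w^*)\big). \tag{10}$$

## Toy Example Revisited

Eq. 1 is the case $N=K=T=1$, $\sigma=\alpha=\epsilon=1$. It shows that the factor in Eq. 10 cannot be lowered when $\mathbf F$ is arbitrary.

Fix $\rho\in(0,1)$ and $a>0$. Put $w^*:=\rho/\sqrt{1-\rho^2}$ and $b:=aw^*+\rho/a$. Then $w^*/s(w^*)=\rho$, the point $w^*$ is stationary, and

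$$J(z)-J(w^*)=\tfrac{a^2}{2}(z-w^*)^2+g(z),\qquad g(z):=s(z)-\rho z-\sqrt{1-\rho^2}.$$

As $a\to0$, the update $w^+=(a^2w^*+\rho)/(a^2+1/s(w))$ tends to $\rho s(w)$. Because $g(z)/z\to1-\rho$ as $z\to+\infty$,

$$\lim_{w\to+\infty}\ \lim_{a\to0}\ \frac{J(w^+)-J(w^*)}{J(w)-J(w^*)}=\lim_{w\to+\infty}\frac{g(\rho s(w))}{g(w)}=\rho.$$

## Discussion

**What the Proof Removes.** The proof sketched in ref. 5 follows theorem 3 of ref. 6. The shortest version of that approach known to us is theorem 1 of Razaviyayn et al. (7), which shows, for very general majorizing functions, that limit points are stationary. To reach the present theorem by that route, one must:

1. check that the majorizer is tangent to the objective and jointly continuous;
2. pass to the limit along a subsequence;
3. use compactness again to control the whole sequence;
4. prove strict convexity of $J$ to obtain uniqueness.

We keep only the inequality $G_{\mathbf w}\ge J$ and the existence of a minimizer, both of which that route also needs. The four steps are replaced by a single inequality, Eq. 12, and its sum. The existence of a minimizer is our only use of compactness.

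**Alternate Approaches and Sources of the Ideas.** The closest argument in outline is the classical analysis of the Kačanov iteration (theorem 25.L of ref. 4; see also ref. 8). The descent estimate $J(\mathbf w)-J(\mathbf w^+)\ge\frac12\|\mathbf w-\mathbf w^+\|_{\mathbf w}^2$ and the plan of bounding the error by the step both come from that theory. It assumes strong convexity and uniform two-sided bounds on $\mathbf H$. When $\mathbf F$ has a nontrivial kernel, $J$ grows only linearly in some directions and is not strongly convex. One must then confine the iterates to a bounded set and estimate the curvature there. Eq. 11 holds on the whole space and makes both steps unnecessary.

The device behind Eq. 11 is also borrowed. In their finite element analysis of minimal surfaces, Johnson and Thomée (9) weighted the error by the area element of the approximate solution, and used the fact that $|\nabla u|/\sqrt{1+|\nabla u|^2}$ stays below 1 for the exact solution $u$. Our contribution is to apply this device to a single IRLS step and pair it with the descent estimate in the same norm.

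Linear convergence of such iterations is well known (1–3, 10), and rates for general majorization schemes appear in refs. 11 and 12. Diening et al. (13) and Heid and Süli (14) proved contraction of the objective gap for strongly convex Kačanov problems. The latter authors also measure errors with the current weights, and their factor involves the curvature between the iterate and the solution. Kümmerle and coworkers (15, 16) obtained global linear rates with decreasing $\epsilon$ under null space conditions. We are not aware of an earlier statement of Eq. 10.

**Future Work.** Like the theorem of ref. 5, our results concern the Gaussian model with the log-prior $f_1$ and fixed $\epsilon$. We do not treat the nonconcave log-prior $f_2$ or the point-process model also discussed there. Moreover, $1-\rho^2=\epsilon^2/\max_k s_k(\mathbf w^*)^2$, so $\rho$ is near 1 when $\epsilon$ is small relative to the largest block of the solution. Explaining the small iteration counts reported in ref. 5 will require more information about $\mathbf F$ or the data.

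## Appendix: Convergence of the Iterates

**Theorem** (Ba et al., ref. 5). *Let $\mathbf F$ and $\mathbf y$ be arbitrary, and let $\sigma,\alpha,\epsilon>0$. The objective in Eq. 3 has exactly one stationary point $\bar{\mathbf x}$, which is its global maximizer. For every $\hat{\mathbf x}^{(0)}\in\mathbb R^{NK}$, the sequence defined by Eq. 4 (i) is bounded, (ii) converges, and (iii) has limit $\bar{\mathbf x}$.*

**Proof 1.** The function $J$ is smooth and $J(\mathbf w)\ge|\mathbf w|$, so it has a minimizer, which is stationary. Let $\mathbf w^*$ be *any* stationary point, with $\rho<1$ as in Eq. 9. For a given $\mathbf w$, write

$$s_k:=s_k(\mathbf w),\qquad s_k^*:=s_k(\mathbf w^*),\qquad p_k:=\frac{s_k-s_k^*}{\sqrt{s_k}},\qquad \mathbf d:=\mathbf w^+-\mathbf w^*.$$

*Contraction.* By Eq. 8, $\mathbf H(\mathbf w)\mathbf d=(\mathbf H(\mathbf w^*)-\mathbf H(\mathbf w))\mathbf w^*$, in which $\mathbf A'\mathbf A$ cancels. Multiplying by $\mathbf d'$ and using the Cauchy–Schwarz inequality and Eq. 7, we get

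$$\|\mathbf d\|_{\mathbf w}^2=\sum_k\frac{s_k-s_k^*}{s_k}\,\frac{\mathbf d_k'\mathbf w_k^*}{s_k^*}\le\rho\sum_k|p_k|\frac{|\mathbf d_k|}{\sqrt{s_k}}\le\rho\,|\mathbf p|\,\|\mathbf d\|_{\mathbf w}.$$

The triangle inequality gives $|s_k-s_k^*|\le|\mathbf w_k-\mathbf w_k^*|$, so

$$\|\mathbf w^+-\mathbf w^*\|_{\mathbf w}\le\rho\,|\mathbf p|\le\rho\,\|\mathbf w-\mathbf w^*\|_{\mathbf w}. \tag{11}$$

*Descent.* By Eq. 11, the step satisfies $\|\mathbf w-\mathbf w^+\|_{\mathbf w}\ge(1-\rho)\|\mathbf w-\mathbf w^*\|_{\mathbf w}$. The quadratic $G_{\mathbf w}$ has its minimum at $\mathbf w^+$, and $s_k\le J(\mathbf w)$ in Eq. 7. Hence

$$J(\mathbf w)-J(\mathbf w^+)\ \ge\ G_{\mathbf w}(\mathbf w)-G_{\mathbf w}(\mathbf w^+)\ =\ \tfrac12\|\mathbf w-\mathbf w^+\|_{\mathbf w}^2\ \ge\ \frac{(1-\rho)^2}{2J(\mathbf w)}\,|\mathbf w-\mathbf w^*|^2. \tag{12}$$

*Summation.* Along the iterates $\mathbf w^{(\ell)}:=\mathbf C^{-1}\hat{\mathbf x}^{(\ell)}$, the positive function $J$ is therefore nonincreasing, and Eq. 12 telescopes to

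$$\sum_{\ell=0}^\infty|\mathbf w^{(\ell)}-\mathbf w^*|^2\le\frac{2J(\mathbf w^{(0)})^2}{(1-\rho)^2}.$$

Thus $\hat{\mathbf x}^{(\ell)}$ is bounded and converges to $\bar{\mathbf x}:=\mathbf C\mathbf w^*$. A sequence has only one limit and $\mathbf w^*$ was an arbitrary stationary point, so the minimizer of $J$ is its only stationary point. ∎

If the algorithm is started from arbitrary positive state-noise variances instead of a point $\hat{\mathbf x}^{(0)}$, the theorem applies from the first iterate onward.

## Appendix: The Global Rate

**Proposition.** *Under the assumptions of the theorem, let $\mathbf w^*$ be the minimizer of $J$ and let $\rho$ be given by Eq. 9. Then Eq. 10 holds for every $\mathbf w$, and for all $\ell\ge1$,*

$$|\mathbf w^{(\ell)}-\mathbf w^*|^2\le\frac{2J(\mathbf w^{(0)})}{(1-\rho)^2}\,\rho^{\ell}\,\big(J(\mathbf w^{(0)})-J(\mathbf w^*)\big). \tag{13}$$

**Proof 2.** Keep the notation of Proof 1, and set $s_k^+:=s_k(\mathbf w^+)$ and $q_k:=(s_k^+-s_k^*)/\sqrt{s_k}$. Because $|s_k^+-s_k^*|\le|\mathbf d_k|$, Eqs. 7 and 11 give $|\mathbf q|\le\|\mathbf d\|_{\mathbf w}\le\rho|\mathbf p|$.

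By Eq. 8, the gradient of the convex quadratic $\frac12|\mathbf b-\mathbf A\mathbf z|^2$ at $\mathbf z=\mathbf w^+$ has blocks $-\mathbf w_k^+/s_k$. Also, $\mathbf z_k'\mathbf w_k^++\epsilon^2\le s_k(\mathbf z)s_k^+$ by the Cauchy–Schwarz inequality. Therefore, for every $\mathbf z$,

$$\tfrac12|\mathbf b-\mathbf A\mathbf z|^2-\tfrac12|\mathbf b-\mathbf A\mathbf w^+|^2\ \ge\ \sum_k\frac{|\mathbf w_k^+|^2-\mathbf z_k'\mathbf w_k^+}{s_k}\ \ge\ \sum_k\frac{s_k^+\,(s_k^+-s_k(\mathbf z))}{s_k}.$$

Adding $\sum_k(s_k(\mathbf z)-s_k^+)$ to both sides gives

$$J(\mathbf z)-J(\mathbf w^+)\ge\sum_k\frac{(s_k(\mathbf z)-s_k^+)(s_k-s_k^+)}{s_k}.$$

The right side equals $|\mathbf p-\mathbf q|^2$ at $\mathbf z=\mathbf w$ and $-\mathbf q'(\mathbf p-\mathbf q)$ at $\mathbf z=\mathbf w^*$. We weight these two cases by $\rho$ and $1-\rho$ and add them:

$$\rho J(\mathbf w)+(1-\rho)J(\mathbf w^*)-J(\mathbf w^+)\ \ge\ \rho|\mathbf p|^2-(1+\rho)\,\mathbf p'\mathbf q+|\mathbf q|^2\ \ge\ (|\mathbf p|-|\mathbf q|)(\rho|\mathbf p|-|\mathbf q|)\ \ge\ 0.$$

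This is Eq. 10. Iterating it gives

$$J(\mathbf w^{(\ell)})-J(\mathbf w^{(\ell+1)})\le J(\mathbf w^{(\ell)})-J(\mathbf w^*)\le\rho^\ell\big(J(\mathbf w^{(0)})-J(\mathbf w^*)\big).$$

Eq. 13 now follows from Eq. 12 and $J(\mathbf w^{(\ell)})\le J(\mathbf w^{(0)})$. ∎

---

1. Dobson DC, Vogel CR (1997) Convergence of an iterative method for total variation denoising. *SIAM J Numer Anal* 34(5):1779–1791.
2. Chan TF, Mulet P (1999) On the convergence of the lagged diffusivity fixed point method in total variation image restoration. *SIAM J Numer Anal* 36(2):354–367.
3. Bissantz N, Dümbgen L, Munk A, Stratmann B (2009) Convergence analysis of generalized iteratively reweighted least squares algorithms on convex function spaces. *SIAM J Optim* 19(4):1828–1845.
4. Zeidler E (1990) *Nonlinear Functional Analysis and Its Applications II/B: Nonlinear Monotone Operators* (Springer, New York).
5. Ba D, Babadi B, Purdon PL, Brown EN (2014) Robust spectrotemporal decomposition by iteratively reweighted least squares. *Proc Natl Acad Sci USA* 111(50):E5336–E5345.
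6. Ba D, Babadi B, Purdon PL, Brown EN (2014) Convergence and stability of iteratively reweighted least squares algorithms. *IEEE Trans Signal Process* 62(1):183–195.
7. Razaviyayn M, Hong M, Luo Z-Q (2013) A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J Optim* 23(2):1126–1153.
8. Heid P, Wihler TP (2021) A modified Kačanov iteration scheme with application to quasilinear diffusion models. arXiv:2101.10137.
9. Johnson C, Thomée V (1975) Error estimates for a finite element approximation of a minimal surface. *Math Comp* 29(130):343–349.
10. Voss H, Eckhardt U (1980) Linear convergence of generalized Weiszfeld's method. *Computing* 25:243–251.
11. Mairal J (2013) Optimization with first-order surrogate functions. *Proceedings of the 30th International Conference on Machine Learning*. arXiv:1305.3120.
12. Hong M, Wang X, Razaviyayn M, Luo Z-Q (2013) Iteration complexity analysis of block coordinate descent methods. arXiv:1310.6957.
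13. Diening L, Fornasier M, Tomasi R, Wank M (2020) A relaxed Kačanov iteration for the $p$-Poisson problem. *Numer Math* 145:1–34.
14. Heid P, Süli E (2021) On the convergence rate of the Kačanov scheme for shear-thinning fluids. arXiv:2101.01398.
15. Kümmerle C, Mayrink Verdun C, Stöger D (2021) Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Advances in Neural Information Processing Systems* 34. arXiv:2012.12250.
16. Kümmerle C, Masak T, Stöger D (2026) Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.
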